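# The BFGS Trust Region Algorithm with Adjustable Radius Can Converge to a Point of Locally Maximal Slope

Claude

*Autonomous unpublished manuscript*

**Abstract:** The non-monotone trust region algorithm of Lian and Hua computes its radius from the curvature of a BFGS matrix along a descent direction $q_k$. Its convergence theory assumes bounded matrices. We ask where the iterates can go without this assumption, when the sub-problems are solved exactly and the level sets are bounded. Let $g$ and $H$ denote the gradient and the Hessian. For $q_k=-g_k$, every non-stationary limit satisfies $g^\top Hg=0$. For a generic smooth objective in two or more variables, this version converges from all initial data if and only if $g^\top Hg>0$ wherever $g\ne0$. For locally Lipschitz rules $q_k=q(g_k)$ that somewhere deviate from $-g_k$ by at least $52^\circ$, failure can be stable: with $B_0=I$ it occurs for an open set of starting points and an open set of quartic polynomials.

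**Keywords:** unconstrained optimization; trust region; adjustable radius; BFGS update; non-convergence.

## INTRODUCTION

This paper concerns the problem

$$\min f(x),\qquad x\in\mathbb R^n, \tag{1}$$

where $f$ is smooth and possibly non-convex. Write $g=\nabla f$, $H=\nabla^2f$, $f_k=f(x_k)$ and $g_k=g(x_k)$. A trust region method takes its trial step from

$$\min\ m_k(d)=f_k+g_k^\top d+\tfrac12d^\top B_kd\qquad\text{s.t. }\|d\|\le\Delta, \tag{2}$$

where the norm is Euclidean. Shi and Guo [2] compute $\Delta$ afresh at each iterate, from the curvature of $m_k$ along a descent direction $q_k$. Gu and Mo [3] accept a step if

$$D_k-f(x_k+d)\ge\mu\,(m_k(0)-m_k(d)),\qquad D_0=f_0,\quad D_k=\eta_kD_{k-1}+(1-\eta_k)f_k. \tag{3}$$

Lian and Hua [1] combine these devices with a BFGS update that is skipped when the curvature condition fails. They prove $g_k\to0$ assuming that $\{B_k\}$ is bounded. Since the algorithm generates $B_k$ itself, this is an assumption about the run. So are the weaker growth conditions of Powell [4] and Toint [5]. We therefore ask: *at which points of a given objective can this algorithm come to rest, and does failure survive a perturbation of the data?*

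The closest earlier results concern BFGS with line searches. Powell [6], Dai [7] and Mascarenhas [8] constructed non-convergent runs. Dai [9] found a polynomial example in four variables, and Diao [10] recently treated arbitrary strong Wolfe constants. These objectives are built around prescribed trajectories. For the algorithm of [1], we find a cause of failure that can be read from three derivatives of a given function at one point. It is a non-degenerate local maximum of $\|g\|$ along a steepest descent path, with $Hg\ne0$. We call such a point a *crest*.

With exact sub-problem solutions and bounded level sets, we prove the following.

1. For $q_k=-g_k$, either $g_k\to0$ or the iterates converge to a non-stationary point where $g^\top Hg=0$. The second case occurs near every crest, for suitable $x_0$ and $B_0$. This gives a necessary and sufficient condition for global convergence on generic objectives.
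2. For $q_k=-g_k$ and the same $B_0$, the expected number of iterations from a random starting point is infinite for every small tolerance.
3. If $q_k$ satisfies an explicit inequality at the crest, failure persists under all small perturbations of $x_0$, $B_0$ and $f$ (in $C^3$).

The examples include Rosenbrock's function, and quartics in two variables with $B_0=I$. We know of no published counterexample for BFGS on smooth unconstrained problems that has the genericity in item 1 or the stability in item 3.

The next section states the algorithm. The third contains the analysis, and the last gives some concluding remarks.

## THE TRUST REGION ALGORITHM

The direction $q_k$ and the basic radius $\ell_k$ satisfy

$$-g_k^\top q_k\ge\tau\|g_k\|\|q_k\|>0,\qquad \ell_k=\frac{-g_k^\top q_k}{q_k^\top B_kq_k}\,\|q_k\|, \tag{4}$$

with a fixed $\tau\in(0,1]$. Put $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$. If $s_k^\top y_k>0$, step $k$ is an *update*, and

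$$B_{k+1}=A+Tww^\top,\qquad A=B_k-\frac{B_ks_ks_k^\top B_k}{s_k^\top B_ks_k},\quad T=\frac{\|y_k\|^2}{s_k^\top y_k},\quad w=\frac{y_k}{\|y_k\|}. \tag{5}$$

Here $0\preceq A\preceq B_k$ and $B_{k+1}s_k=y_k$. Otherwise step $k$ is a *skip*, and $B_{k+1}=B_k$.

**Algorithm 1** (from [1], with zero tolerance and no iteration limit)

Input: $x_0$, $B_0\succ0$, $\rho,\mu\in(0,1)$ and $\eta_{\max}\in[0,1)$. For $k=0,1,\dots$, while $g_k\ne0$:

1. Solve (2) exactly for $\Delta=\ell_k,\rho\ell_k,\rho^2\ell_k,\dots$ until (3) holds. As in [1], the first trial at $k=0$ uses $\Delta=\|g_0\|$.
2. Call the accepted radius $\Delta_k$, and set $x_{k+1}=x_k+d$.
3. Form $B_{k+1}$ as above, choose $\eta_{k+1}\in[0,\eta_{\max}]$, and form $D_{k+1}$.

All results below hold for every choice of $\rho$, $\mu$ and $\{\eta_k\}$.

The failure comes from the interaction of (4) with skipping. When short steps leave a region of negative curvature, the first positive curvature that they measure is only of the order of one step length. Then $T$ is large, and (4) makes the next steps short again. Near a crest, the update also turns the step back into a direction of negative curvature, so the process can repeat.

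## CONVERGENCE ANALYSIS

Where $g\ne0$, put $v=-g/\|g\|$ and $\kappa=v^\top Hv$. A *crest* is a point at which

$$g\ne0,\qquad\kappa=0,\qquad Hv\ne0,\qquad K:=\frac{\|g\|\,\nabla^3f[v,v,v]}{\|Hv\|^2}>2. \tag{6}$$

We use two assumptions.

**(A1)** $f$ is $C^2$ and has bounded level sets.

**(A2)** $f$ is $C^3$ and $x^*$ is a crest.

**Remark 1:** The Jacobian of $v$ is $-(I-vv^\top)H/\|g\|$. Along $\dot x=v(x)$, the derivative of $\|g\|$ is $-\kappa$. Where $\kappa=0$ and $Hv\neq0$, the derivative of $\kappa$ is $(K-2)\|Hv\|^2/\|g\|$. Thus (6) agrees with the description in the introduction.

**Remark 2:** Under (A2), put $v^*=v(x^*)$ and $w^*=H(x^*)v^*/\|H(x^*)v^*\|$. These vectors are orthonormal. In the local analysis we rescale $x$ and $f$ so that $\|g(x^*)\|=1$ and $H(x^*)v^*=w^*$. This preserves $K$. It also preserves the algorithm, except for a constant factor in the very first trial radius, which is harmless in Lemma 5(a). Put

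$$\omega=\tfrac12\min\{1,K-2\},\qquad V(x)=\|x-x^*\|-\kappa(x)/\omega.$$

At $x^*$, the derivatives of $v$ and $\kappa$ along $v^*$ are $-w^*$ and $K-2$. This gives the following fact.

**(M)** Along a step $s$ near $x^*$ with direction near $v^*$, $\kappa$ increases by at least $\omega\|s\|$, so $V$ does not increase. For fixed $w$ near $w^*$, the function $-v^\top w$ also increases by at least $\omega\|s\|$.

**Lemma 1:** Every run satisfies $f_k\le D_k\le f_0$. A trial with radius $\Delta\le\ell_k$ has $m_k(0)-m_k(d)\ge\frac\tau2\|g_k\|\Delta$. It is accepted if, in addition, $\|H\|\le L$ on the trust region and $L\Delta\le(1-\mu)\tau\|g_k\|$.

**Proof.** Acceptance gives $f_{k+1}\le D_k$, so $f_{k+1}\le D_{k+1}\le D_k$. The model bound follows by comparison with $\Delta q_k/\|q_k\|$. Finally, $B_k\succ0$ gives $f_k-f(x_k+d)\ge m_k(0)-m_k(d)-L\Delta^2/2$. ∎

We first consider $q_k=-g_k$. For $k\ge1$, the first trial step is $\ell_ku$, where $u$ maximizes

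$$v^\top u-\tfrac12u^\top Mu\quad\text{on }\|u\|\le1,\qquad v=v(x_k),\quad M=B_k/(v^\top B_kv). \tag{7}$$

Since $\|M^{-1}v\|\ge v^\top M^{-1}v\ge1$, we have $\|u\|=1$ and $(M+\lambda I)u=v$ for some $\lambda\ge0$.

For a unit vector $w$, put $\gamma=\gamma(x,w)=-v(x)^\top w$, and suppose that $0<\gamma<1$. If $B_k=A+Tww^\top$ with $A$ bounded and $T\to\infty$, then $M\to ww^\top/\gamma^2$. The limiting problem (7) is concave and has no interior maximizer. Its maximizer $u=\Phi(x,w)$ is therefore unique, and maximizers of nearby problems converge to it. The optimality condition reads

$$\lambda u=v+\beta w,\qquad\beta=\frac{\gamma}{1+\lambda\gamma^2},\qquad|\lambda-1|\le\gamma. \tag{8}$$

Put $\sigma(x,w)=\Phi^\top H(x)\Phi$. For $(x,w)$ near $(x^*,w^*)$, the number $w^\top Hu$ is near $1$, and so

$$\kappa=\lambda^2\sigma-2\lambda\beta\,w^\top Hu+\beta^2w^\top Hw\le\lambda^2\sigma-\gamma. \tag{9}$$

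Let $\hat w=Hv/\|Hv\|$, which is Lipschitz near $x^*$. For a small $r>0$, call $(x,w)$ *admissible* if

$$\kappa(x)<0,\quad V(x)<r,\quad0<\gamma<\sqrt r,\quad\|w-\hat w(x)\|<\gamma^{3/4},\quad\sigma(x,w)<0.$$

These conditions are open, and they imply $\|x-x^*\|<r$.

**Lemma 2:** Suppose that (A2) holds and $r$ is small. Let $\kappa(x)<0$ and $V(x)<r$. Let unit vectors $u,w$ satisfy

$$\lambda u=v(x)+\beta w,\qquad \|w-\hat w(x)\|\le2\beta^{3/4},\qquad u^\top H(x)u=0,$$

with $\lambda>0$ and $0<\beta\le r$. Then $(x,w^+)$ is admissible, where $w^+=H(x)u/\|H(x)u\|$.

**Proof.** Here $o(1)$ refers to $r\to0$. We have $u=v+O(\beta)$, so $w^+=\hat w(x)+O(\beta)$ and $w^+-w=O(\beta^{3/4})$. Since $u^\top w^+=0$,

$$\gamma^+:=\gamma(x,w^+)=\beta\,w^\top w^+=(1+o(1))\beta.$$

Only the sign of $\sigma(x,w^+)$ remains to be checked. Write (8) for $w^+$ as $\lambda^+u^+=v+\beta^+w^+$, and put

$$\zeta=\lambda^+u^+-\lambda u=\beta^+w^+-\beta w.$$

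Then $\zeta^\top w^+=\beta^+-\gamma^+=-(1+o(1))\beta^3$. The part of $\zeta$ orthogonal to $w^+$ is $O(\beta^{7/4})$. Therefore

$$(\lambda^+)^2\sigma(x,w^+)=2\lambda\|Hu\|\,\zeta^\top w^++\zeta^\top H\zeta=-(2+o(1))\beta^3+O(\beta^{7/2})<0.\qquad∎$$

**Lemma 3:** Suppose that (A2) holds, $q_k=-g_k$ and $r$ is small. Fix an admissible pair $(\bar x,\bar w)$ and a bound on $\|A\|$. There is $c>0$ with the following property. Let $k\ge1$ and $B_k=A+Tww^\top$, where $A\succeq0$, $(x_k,w)$ is close enough to $(\bar x,\bar w)$, and $T$ is large enough. Then:

(a) Another update occurs, after at least $cT$ skips. All these steps, including the update, are first trials and start within distance $r$ of $x^*$.

(b) If one of these skips has $s_j^\top y_j=0$, then $y_j\ne0$ and $(x_{j+1},y_j/\|y_j\|)$ is admissible.

**Proof.** Put $\bar\gamma=\gamma(\bar x,\bar w)$. We claim that every $x_j$ reached from $x_k$ by skips satisfies

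$$\kappa(x_j)<0,\qquad V(x_j)\le V(x_k),\qquad\gamma(x_j,w)\ge\gamma(x_k,w)+\omega\|x_j-x_k\|. \tag{10}$$

At a point satisfying (10), we have $\bar\gamma/2\le\gamma(x_j,w)=O(\sqrt r)$. Hence $\ell_j$ lies between two positive multiples of $1/T$, and Lemma 1 shows that the first trial is accepted. Uniformly as $T\to\infty$,

$$\frac{s_j}{\|s_j\|}-\Phi(x_j,w)\to0,\qquad\frac{s_j^\top y_j}{\|s_j\|^2}-\sigma(x_j,w)\to0. \tag{11}$$

Thus (M) applies and preserves the last two inequalities in (10). If step $j$ is a skip, (9) and (11) give $\kappa(x_j)\le-\bar\gamma/4$, so $\kappa(x_{j+1})<0$. This proves the claim.

By (M), the skips have total length at most $r$, so they are finite in number. Since $\sigma(\bar x,\bar w)<0$, (11) excludes an update within a fixed distance of $\bar x$. This proves (a).

Suppose that (b) fails along a sequence with $(x_k,w)\to(\bar x,\bar w)$ and $T\to\infty$. Pass to a subsequence with $x_{j+1}\to x$, and put $u=\Phi(x,\bar w)$ and $\gamma=\gamma(x,\bar w)$. Then $y_j/\|s_j\|\to H(x)u\ne0$ and $u^\top H(x)u=0$. By (9) and (10),

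$$V(x)\le V(\bar x)<r,\qquad\bar\gamma+\omega\|x-\bar x\|\le\gamma\le-\kappa(x)<r.$$

Consequently $\|\bar w-\hat w(x)\|\le\gamma^{3/4}+O(\gamma)\le2\beta^{3/4}$, with $\beta$ from (8). By Lemma 2, the pairs in (b) converge to an admissible pair. This contradicts openness. ∎

Next let $q_k=q(g_k)$, where $q$ is Lipschitz near $g(x^*)$. Let $e^*$ be the unit vector along $q(g(x^*))$, and put

$$\nu=\frac{(e^{*\top}w^*)^2}{e^{*\top}v^*},\qquad a=\frac{\nu}{1+\nu}.$$

The condition for stable failure will be

$$2<K<4a. \tag{12}$$

Fix $C_0\ge1$. For a point $x$, a unit vector $p$ and a vector $z$, we now write $\gamma=\|v(x)-p\|$ and $w=z/\|z\|$. Consider the conditions

**(T1)** $\kappa(x)<0$, $\ V(x)<\varepsilon^3$, $\ 0<\gamma<\varepsilon^2$;

**(T2)** $0<\|z\|<2$, $\ \|w-w^*\|<\varepsilon^2$;

**(T3)** $\|v(x)-p+\gamma w^*\|<\varepsilon\gamma$, $\ -C_0\gamma<p^\top H(x)p<\varepsilon\gamma$.

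Given $B\succ0$, take $z=Bp$, $T=\|z\|^2/p^\top z$ and $A=B-Tww^\top\succeq0$. Call $(x,B,p)$ *trapped* if (T1)–(T3) hold and

**(T4)** $T\gamma>\varepsilon^{-2}$, $\ \|A\|<\varepsilon^2T$.

If $B$ comes from an update with step direction $p$, then $A$, $T$ and $w$ are those in (5).

**Lemma 4:** Suppose that (A2) and (12) hold and $\varepsilon$ is small. If $(x_k,B_k,p)$ is trapped for some $k\ge1$, then the iterates converge to a non-stationary point. This remains true if $f$ is replaced by a function within $\varepsilon^3$ of it in the $C^3$ norm on a fixed ball about $x^*$, with $x^*,v^*,w^*,\omega$ unchanged.

**Proof.** The symbols $O$ and $o$ are uniform as $\varepsilon\to0$. We use only that, within $O(\varepsilon^3)$ of $x^*$, the gradient and Hessian differ from their original values at $x^*$ by $O(\varepsilon^3)$, and the third derivative differs by $o(1)$. The proof therefore covers the perturbed functions.

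We show that the next update gives a trapped triple. Put $\sigma_0=p^\top H(x_k)p$. By (T3),

$$\kappa(x_k)=\sigma_0-2\gamma+O(\varepsilon\gamma)\le-\gamma, \tag{13}$$

so $\gamma=O(\varepsilon^3)$. Also $M:=B_k/T=w^*w^{*\top}+O(\varepsilon^2)$.

*The steps.* Let $x_j$ be reached from $x_k$ by skips of total length $t\le C_1\gamma$, where $C_1=1+(C_0+2)/(K-2a)$. Write $v=v(x_j)$ and $e=q_j/\|q_j\|$. Then

$$\ell_j=\frac{\|g_j\|}{\nu_jT}=O(\varepsilon^2\gamma),\qquad\nu_j:=\frac{e^\top Me}{e^\top v}=\nu+O(\varepsilon^2).$$

The first trial is accepted by Lemma 1. It equals $\ell_ju$ if

$$(M+\lambda I)u=\nu_jv,\qquad\|u\|=1,\qquad\lambda\ge0.$$

At $(M,\nu_j,v)=(w^*w^{*\top},\nu,v^*)$, this system has the solution $(u,\lambda)=(v^*,\nu)$. Since $w^*w^{*\top}+\nu I\succ0$, the implicit function theorem gives a smooth solution nearby. At the base point,

$$\partial u/\partial\nu_j=0,\qquad(\partial u/\partial v)\,w^*=aw^*. \tag{14}$$

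So the step direction $u_j$ satisfies $u_j=v^*+O(\varepsilon^2)$, and $\lambda=\nu+O(\varepsilon^2)$. The system also gives

$$(\lambda/\nu_j)u_j=v-(M+\lambda I)^{-1}Mv.$$

Here $Mv=M(v-p)+z/T$, with $v-p=O(\gamma)$ and $z/T=O(\varepsilon^2\gamma)$. The right side is therefore $v-(1-a)w^*w^{*\top}(v-p)+O(\varepsilon^2\gamma)$. Its norm is $1+O(\varepsilon^2\gamma)$, because $v^\top w^*=O(\varepsilon^3)$. Hence

$$v-u_j=(1-a)\,w^*w^{*\top}(v-p)+O(\varepsilon^2\gamma). \tag{15}$$

Integrating the Jacobian of $v$ along the previous steps, and then using (15), gives

$$v-p=-(\gamma+t)w^*+o(\gamma),\qquad u_j-p=-a(\gamma+t)w^*+o(\gamma). \tag{16}$$

*The next update.* Put $\delta_j=s_j^\top y_j/\|s_j\|^2=\int_0^1u_j^\top H(x_j+\theta s_j)u_j\,d\theta$. By (16),

$$\delta_j=\sigma_0+Kt-2a(\gamma+t)+o(\gamma).$$

Thus step $k$ is a skip. The next update, say step $m$, occurs at

$$t=\frac{2a\gamma-\sigma_0}{K-2a}+o(\gamma)<C_1\gamma. \tag{17}$$

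Put $\ell=1/(\nu T)$. Each step is $\ell(v^*+o(1))$. Between consecutive steps, $v$ changes by $-\ell w^*+o(\ell)$, and $\nu_j$ changes by $O(\ell)$ because $q$ is Lipschitz. So (14) gives $u_{j+1}-u_j=-a\ell w^*+o(\ell)$. The integral formula then gives $\delta_{j+1}-\delta_j=(K-2a+o(1))\ell$. Since $\delta_{m-1}\le0$,

$$0<\delta_m\le(K-2a+o(1))\,\ell. \tag{18}$$

*The new triple.* Mark the quantities belonging to $(x_{m+1},B_{m+1},u_m)$ by $+$. We have $z^+=y_m/\|s_m\|=w^*+O(\varepsilon^3)$, since $u_m=v^*+O(\varepsilon^3)$ by (15). This gives (T2). By (15)–(18), $\gamma^+=O(\gamma)$ and

$$\gamma^+\ge\Big(\frac{(1-a)K}{K-2a}-o(1)\Big)\gamma,\qquad T^+\ge\Big(\frac{\nu}{K-2a}-o(1)\Big)T. \tag{19}$$

By (15) and (16), $v(x_{m+1})-u_m$ is a negative multiple of $w^*$ up to $O(\varepsilon^2\gamma)$. Also $u_m^\top H(x_{m+1})u_m=\delta_m+O(\ell)=O(\varepsilon^2\gamma)$. This gives (T3). The calculation (13) now shows that $\kappa(x_{m+1})<0$, and (M) gives (T1).

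Since $\nu(1-a)=a$, the product of the two constants in (19) is $aK/(K-2a)^2$. It exceeds $1$, because

$$aK-(K-2a)^2=(K-a)(4a-K)>0.$$

Thus $T^+\gamma^+>T\gamma$. Moreover, (12) forces $\nu>1$, so $K-2a<2a<\nu$. Hence $T^+/T$ exceeds a constant greater than $1$.

It remains to bound $A^+$. For a unit vector $\zeta$,

$$\zeta^\top A^+\zeta=\min_\theta\,(\zeta-\theta u_m)^\top B_k(\zeta-\theta u_m).$$

Take $\theta=w^\top\zeta/w^\top(u_m-p)=O(1/\gamma)$ and $\zeta'=\zeta-\theta(u_m-p)$. Then $\zeta'\perp w$, and (16) gives $\|\zeta'\|\le1+o(1)$. Since $B_kp$ is parallel to $w$ and $p^\top B_kp<4/T$,

$$\zeta^\top A^+\zeta\le\zeta'^\top A\zeta'+4\theta^2/T\le(1+o(1))\varepsilon^2T+O(\varepsilon^4T)<\varepsilon^2T^+.$$

This proves (T4).

By induction, (M) applies to all later steps and $\kappa$ stays negative. Their total length is therefore less than $\varepsilon^3$. The iterates converge to a point where $\|g\|=1+O(\varepsilon^3)$. ∎

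We now show that one step from a well-conditioned $B_0$ can lead to either situation. For $1<b<3$, define

$$f_b(\xi)=-\xi_1+b\Big(\frac{\xi_1^3}3+\frac{\xi_1^4}4\Big)+\xi_1(1+\xi_1)^2\xi_2+7\xi_2^4+\sum_{i=3}^n\xi_i^4. \tag{20}$$

Its quartic part is positive definite, since $|\xi_1^3\xi_2|\le(\xi_1^4+27\xi_2^4)/4$. The origin is a crest with $v^*=e_1$, $w^*=e_2$ and $K=2b$. It needs no rescaling.

**Lemma 5:** Fix small $r,\varepsilon>0$. Consider either of the following cases, with $t>0$ small.

(a) (A2) holds and $B_0=\Lambda(I+tE)^{-1}$, where $E=v^*w^{*\top}+w^*v^{*\top}$ and $\Lambda$ is large, depending on $t$.

(b) $f=f_b$, $x^*=0$ and $B_0=I$.

There is a compact segment $S$ of starting points near which the first step is $-B_0^{-1}g_0$, with strict inequality in (3). The function $\delta(x_0)=s_0^\top y_0$ has opposite signs at the ends of $S$. At each of its zeros on $S$, the pair $(x_1,y_0/\|y_0\|)$ is admissible, and $(x,p,z)=(x_1,s_0/\|s_0\|,y_0/\|s_0\|)$ satisfies (T1)–(T3). The constant $C_0$ is independent of $\varepsilon$.

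**Proof.** (a) Let $S=\{x^*-\theta v^*:0\le\theta\le4t/(K-2)\}$. For $x\in S$, let $u$ be the unit vector along $(I+tE)v(x)$. Then

$$u=v(x)+tw^*+O(t^2),\qquad u^\top H(x)u=\kappa(x)+2t+O(t^2).$$

The last expression equals $\pm2t+o(t)$ at the two ends. At each of its zeros, $\kappa<0$ and $V=O(t)$. Lemma 2, with $\beta w=tEv(x)$, shows that $(x,Hu/\|Hu\|)$ is admissible there. Also $(x,u,Hu)$ satisfies (T1)–(T3) with $C_0=1$.

As $\Lambda\to\infty$, the step $-B_0^{-1}g_0$ tends to zero, so it lies inside the first trust region. The ratio of actual to predicted reduction tends to $2$, and $y_0/\|s_0\|\to Hu$, uniformly on $S$. The claims follow by compactness and openness.

(b) Let $S$ consist of the points $(-1-t,\theta,0,\dots,0)$ with $-2bt\le\theta\le0$. The first trial is $-g_0$, and its reduction ratio tends to $2-b/6>1$ as $t\to0$. Only the first two coordinates are non-zero. Up to $O(t^2)$,

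$$g_0=(-1-bt,\,0),\quad x_1=((b-1)t,\,\theta),\quad g_1=(-1+\theta,\,(b-1)t),\quad\delta=\theta+bt.$$

So $\delta$ changes sign. At a zero, again up to $O(t^2)$,

$$p=e_1,\qquad y_0=(b-1)te_2,\qquad v(x_1)-p=-(b-1)te_2,\qquad p^\top H(x_1)p=-2b(3-b)t.$$

It follows that $\kappa(x_1)<0$, and (T1)–(T3) hold with $C_0=1+2b(3-b)/(b-1)$.

The vector $w=y_0/\|y_0\|=e_2+O(t)$ is orthogonal to $p$. Hence $\gamma(x_1,w)=(b-1)t+O(t^2)$, and (8) gives $\Phi(x_1,w)=p+O(t^2)$. Thus $\sigma(x_1,w)<0$. Since also $w-\hat w(x_1)=O(t)$, the pair is admissible. ∎

**Theorem 6:** Suppose that (A1) holds and $q_k=-g_k$. In every infinite run, either $g_k\to0$, or $x_k$ converges to a point $\bar x$ with $g(\bar x)\ne0$ and $\kappa(\bar x)=0$.

**Proof.** The iterates are bounded by Lemma 1. For $k\ge1$,

$$D_k-D_{k+1}=(1-\eta_{k+1})(D_k-f_{k+1})\ge\tfrac12(1-\eta_{\max})\mu\tau\|g_k\|\Delta_k.$$

So $\sum\|g_k\|\Delta_k<\infty$. If $g_k\not\to0$, there is a non-stationary accumulation point $\bar x$. The steps starting in a small ball about $\bar x$ have summable radii. Hence the sequence eventually stays in that ball, $\sum\Delta_k<\infty$, and $x_k\to\bar x$. For large $k$, Lemma 1 excludes a rejection at radius $\Delta_k/\rho$. Therefore $\Delta_k=\ell_k$, and

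$$\sum\ell_k<\infty. \tag{21}$$

In particular $B_k$ is unbounded, so the set $U$ of updates is infinite.

Use the notation of (7), and let $L$ bound $\|H\|$ near $\bar x$. For large consecutive members $j<k$ of $U$, we have $B_ks_j=y_j$. Thus $u_j^\top M_ku_j\le L\ell_k/\|g_k\|$. Comparing $u_k$ with $u_j$ in (7) gives

$$\tfrac12u_k^\top M_ku_k\le v_k^\top u_k-v_j^\top u_j+\|v_k-v_j\|+\frac{L\ell_k}{2\|g_k\|}.$$

The first two terms on the right telescope, and the others are summable by (21). Hence $u_k^\top M_ku_k\to0$ along $U$.

Multiply $(M+\lambda I)u=v$ by $u^\top$ and by $v^\top$. Since $v^\top Mv=1$, we obtain $v^\top u\ge\lambda\ge0$ and

$$(v^\top u)^2\ge\lambda\,v^\top u=1-v^\top Mu\ge1-\sqrt{u^\top Mu}.$$

So $u_k\to v(\bar x)$ and $s_k^\top y_k/\|s_k\|^2\to\kappa(\bar x)$ along $U$. This gives $\kappa(\bar x)\ge0$. If $\kappa(\bar x)>0$, the numbers $T$ in (5) are bounded. Then $\operatorname{tr}B_k=O(k)$ and $\ell_k\ge c/k$ for some $c>0$, contrary to (21). ∎

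**Theorem 7:** Suppose that (A1) and (A2) hold and $q_k=-g_k$. Let $W$ be a neighborhood of $x^*$. There is $B_0\succ0$, with condition number as close to $1$ as desired, such that:

(a) For some $x_0$, the iterates converge to a crest in $W$.

(b) If $x_0$ has a positive continuous density, the number $N$ of iterations needed to reach $\|g_k\|\le\frac12\|g(x^*)\|$ satisfies $\Pr(N>m)\ge c/m$ for some $c>0$ and all large $m$. In particular, $\mathbb EN=\infty$.

For $f=f_b$ and $x^*=0$, one can take $B_0=I$.

**Proof.** Choose $r$ small, and take $B_0$ and $S$ from Lemma 5.

(a) Parametrize $S$ so that $\delta$ is positive at its right end. Call an open subinterval $J$ *critical at step $k$* if the following hold.

- $x_k$, $x_{k+1}$ and $B_k$ are continuous on $J$, and $s_k^\top y_k>0$ there.
- At the left end of $J$ they have limits, $s_k^\top y_k\to0$, $y_k$ has a non-zero limit, and $(x_{k+1},y_k/\|y_k\|)$ tends to an admissible pair.

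The interval to the right of the last zero of $\delta$ is critical at step $0$.

Let $J$ be critical at step $k$. At its left end, $T\to\infty$ in (5) while $A$ stays bounded. Shorten $J$ from the right so that Lemma 3 applies at $x_{k+1}$ throughout $J$. Let $m>k$ be the least index at which an update occurs for some point of $J$. On all of $J$, the steps $k+1,\dots,m$ are first trials with matrix $B_{k+1}$. They are therefore continuous on $J$.

The set $\{s_m^\top y_m>0\}\subset J$ is open and non-empty. By Lemma 3(a), it omits all points near the left end of $J$. So any component of it has its left end inside $J$, and $s_m^\top y_m=0$ there. By Lemma 3(b), this component is critical at step $m$. Shorten it from the right so that its closure lies in $J$.

Repeating this gives nested intervals with a common point. From that starting point, every $x_k$ with $k\ge1$ lies within distance $r$ of $x^*$. By Theorem 6, the iterates converge to a point where $\kappa=0$. For small $r$, this point is a crest in $W$.

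(b) Take a thin compact tube of translates of $S$. On it, $\delta$ is Lipschitz and changes sign along each translate, and every zero of $\delta$ gives an admissible pair. For small $\theta>0$, the part of the tube where $0<\delta<\theta$ therefore has volume at least $c_1\theta$.

Finitely many of the neighborhoods in Lemma 3 cover the pairs arising from this part, and $T\ge c_2/\theta$ on it. Hence $N\ge c_3/\theta$ there. The constants $c_i$ are positive and independent of $\theta$, which proves (b). ∎

**Theorem 8:** Let $n\ge2$, and let $F\in C^\infty(\mathbb R^n)$ be bounded below. For almost every $c\in\mathbb R^n$ and $Q\succ0$, the following are equivalent for $f(x)=F(x)+c^\top x+\frac12x^\top Qx$.

(i) For all $x_0$ and $B_0\succ0$, Algorithm 1 with $q_k=-g_k$ stops or satisfies $g_k\to0$.

(ii) $g^\top Hg>0$ at every non-stationary point.

In particular, (i) fails for almost every such $f$ that has a stationary point with a negative Hessian eigenvalue.

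**Proof.** The function $f$ satisfies (A1), so (ii) implies (i) by Theorem 6.

For the converse we use the transversality theorem [11]: if a smooth family of maps is transverse to a submanifold, then so is almost every member. The map $(x,c,Q)\mapsto(g,H)$ is a submersion. Within $\{g\ne0\}$, the equations $g^\top Hg=0$ and $Hg=0$ define submanifolds of codimensions $1$ and $n$. So for almost every $(c,Q)$, zero is a regular value of $\kappa$, and $Z=\{x:g\ne0,\ Hg=0\}$ is countable.

If (ii) fails, regularity gives a point $\hat x$ with $\kappa(\hat x)<0$. Let $\varphi_t$ be the flow of $-g$. The trajectory of $\hat x$ exists and is non-stationary for all $t\ge0$. Along it,

$$\tfrac d{dt}\|g\|^2=-2\kappa\|g\|^2,\qquad\int_0^\infty\|g\|^2dt<\infty.$$

Hence $\kappa>0$ at some time $t_1$. Take a small $(n-1)$-dimensional disc $Y$ through $\hat x$, transverse to $g$, with $\kappa<0$ on $Y$ and $\kappa>0$ on $\varphi_{t_1}(Y)$.

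The map $(z,t)\mapsto\varphi_t(z)$ is a local diffeomorphism on $Y\times(0,t_1)$. By transversality again, $t\mapsto\kappa(\varphi_t(z))$ has only simple zeros for almost every $z$. Since $n\ge2$, almost every such trajectory also avoids $Z$. By Remark 1, its first zero is a crest. Theorem 7 now contradicts (i).

For the last assertion, let $\bar x$ be stationary and $H(\bar x)e=\lambda e$, with $\|e\|=1$ and $\lambda<0$. At $\bar x+te$ we have $g^\top Hg=\lambda^3t^2+o(t^2)<0$. ∎

**Theorem 9:** Suppose that (A1) and (A2) hold. Let $q_k=q(g_k)$, where $q$ is Lipschitz near $g(x^*)$ and satisfies (12). Then there are $x_0$ and $B_0$ such that Algorithm 1 converges to a non-stationary point for all data $(\tilde f,\tilde x_0,\tilde B_0)$ close enough to $(f,x_0,B_0)$. Functions are compared in the $C^3$ norm on an open ball containing $x_0$ and $x^*$. For $f=f_b$ and $x^*=0$, one can take $B_0=I$.

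**Proof.** In Lemma 5, let $x_0$ approach a zero of $\delta$ through points with $\delta>0$. Conditions (T1)–(T3) eventually hold, $\gamma$ has a positive limit, $\|A\|\le\|B_0\|$, and $T\to\infty$. So $(x_1,B_1,s_0/\|s_0\|)$ is trapped for some $x_0$.

The first trial step depends continuously on the data. Its acceptance, the condition $\delta>0$, and (T1)–(T4) all hold with strict inequalities. They persist for nearby data, and Lemma 4 applies. ∎

**Corollary 10:** (a) Let $n\ge2$, and let the rule $q$ satisfy (4) and be Lipschitz near some $g^*\ne0$. Suppose that the angle $\vartheta$ between $q(g^*)$ and $-g^*$ satisfies

$$\cos\vartheta<(\sqrt5-1)/2,$$

which holds if $\vartheta\ge52^\circ$. Then Algorithm 1 with $B_0=I$ converges to a non-stationary point for a non-empty open set of coercive quartic polynomials and a non-empty open set of starting points.

(b) Rosenbrock's function $R(\xi)=100(\xi_2-\xi_1^2)^2+(1-\xi_1)^2$ has crests with every value $K>2$. Hence Theorem 7 applies to it. Theorem 9 also applies to it when, for example, $q_k$ is $-g_k$ rotated by $60^\circ$.

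**Proof.** (a) Choose orthonormal coordinates with $-g^*=\|g^*\|e_1$ and $e^*=\cos\vartheta\,e_1+\sin\vartheta\,e_2$. Then $\nu=\sin^2\vartheta/\cos\vartheta>1$, so we can choose $1<b<2a$. Apply Theorem 9 to $\|g^*\|^2f_b(x/\|g^*\|)$. This scaling preserves both $B_0=I$ and the rule for the first radius.

(b) For $0<t\le1/20$, the quadratic

$$1+100t^2+2(2\xi_1-t)(1+100t^2\xi_1)$$

is positive at $\xi_1=0$ and negative at $\xi_1=-1/2$. Let $\xi_1$ be its unique root between these points, which is continuous in $t$. Put $\xi_2=\xi_1^2+(1+100t^2)/200$ and $d=(1,\,2\xi_1-t)$. Differentiation gives

$$g=-2(1+100t^2\xi_1)\,d,\qquad Hd=200t\,(2\xi_1-t,\,-1),\qquad\nabla^3R[d,d,d]=1200t.$$

Thus $\kappa=0$, $Hv\ne0$, and

$$K=\frac{3(1+100t^2\xi_1)}{50\,t\,\|d\|^2}.$$

This is at most $6/5$ at $t=1/20$, and tends to infinity as $t\to0$. For the rotated rule, $\nu=3/2$, so (12) reads $2<K<12/5$. ∎

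**Remark 3:** Part (a) covers $q_k=-Pg_k$ for every fixed $P\succ0$ with condition number $\chi\ge9$. Indeed, the least cosine is $2\sqrt\chi/(1+\chi)\le3/5$. For $n\ge3$ it also covers the steepest coordinate direction, with $g^*=(21,20,20,0,\dots,0)$.

## CONCLUDING REMARKS

The bounded-matrix assumption in [1] cannot be removed. For $q_k=-g_k$, the sign of $g^\top Hg$ decides global convergence on generic objectives. For the rules in Corollary 10, a random starting point and a small perturbation of the objective do not restore convergence.

A familiar safeguard does restore it. If updates are made only when $s_k^\top y_k\ge\varepsilon_0\|s_k\|^2$ for a fixed $\varepsilon_0>0$, then under (A1) $\operatorname{tr}B_k=O(k)$. The derivation of (21) holds for all directions satisfying (4), so $g_k\to0$. This is Powell's linear growth argument [4], combined with a cautious update in the style of Li and Fukushima [12].

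Our results concern exact arithmetic and exact sub-problem solutions, and they do not cover $q_k=-B_k^{-1}g_k$. We have not shown that the constant $(\sqrt5-1)/2$ is sharp. Nor have we decided whether, for $q_k=-g_k$, the failing starting points can have positive measure.
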